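# Additive Schwarz solvers without logarithmic loss for conforming hp-FEM discretizations of PDE-constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear-quadratic elliptic problem with distributed control and no inequality constraints. It is discretized by $hp$-finite elements on conforming, shape regular meshes of quadrilaterals, hexahedra or their analogues in any fixed dimension. Every element may carry its own downward closed set of polynomial degrees, with no condition between neighbours. Given a robust preconditioner of linear cost for multilinear elements, we construct a preconditioner for the optimality system which is set up and applied in $\mathcal O(N)$ operations. Here $N$ is proportional to the total number of local shape functions. MINRES then converges at a rate independent of the mesh size, the degrees and the regularization parameter. For affine elements and piecewise polynomial coefficients of bounded degree, the complete solve to relative accuracy $\varepsilon$ costs $\mathcal O(N\log\varepsilon^{-1})$ operations.

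The same bound is proved for tensor product elements of degree $p$ on conforming meshes of $\mathcal O(p^3)$ axis-parallel boxes, with elementwise constant coefficients and diagonal diffusion. In this case it is also uniform in the aspect ratios and coefficient jumps. The main tool is an explicit polynomial frame which is stable in $L_2$ and $H^1$ and respects every polynomial degree.

## 1 Introduction

The subject of this paper is the fast solution of the optimal control problem

$$\min_{y,u}\ \frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx, \tag{1}$$

where the state $y\in H^1_{\Gamma_D}(\Omega)=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$ and the control $u\in L_2(\Omega)$ are related by

$$\mathfrak a(y,v):=\int_\Omega (D\nabla y\cdot\nabla v+cyv)\,dx=\int_\Omega(u+f)v\,dx\qquad\forall v\in H^1_{\Gamma_D}(\Omega). \tag{2}$$

Let $M$ and $K$ be the mass and stiffness matrices of a finite element discretization. Schöberl and Zulehner [22, 24] reduced the $\alpha$-robust solution of the optimality system to the preconditioning of $M$ and $M+\sqrt\alpha K$.

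Beuchler and Hofer [3] applied this approach to tensor product elements of degree $p$. They combined the vertex patch method of Pavarino [20], a robust multigrid method for the lowest order, and the wavelet patch solver of [1]. For a fixed accuracy, their Theorems 4.8 and 4.9 give $\mathcal O(N)$ operations if $p=\mathcal O(\log N)$. For general $p$ they give

$$\mathcal O\Big(N\sqrt{(1+\log N)^3\log^\chi\log N}\Big),\qquad \chi>1. \tag{3}$$

Several other methods for high order elliptic problems have bounded condition numbers. Brix, Campos Pinto, Canuto and Dahmen [7] treat nodal spectral elements under a grading condition on the degrees. In a nodal basis, however, a matrix-vector product by sum factorization costs $\mathcal O(p^{d+1})$ per element. This is also the cost of the solvers of Brubeck and Farrell [8]. Schwarz methods with patch solves are analyzed for serendipity elements in [17], and for arbitrary degree distributions on simplices in [16]. Knook, Olver and Papadopoulos [14] reach a total cost of $\mathcal O(N\log N)$ for tensor product meshes of a rectangle. On boundary layer meshes, Toselli and Vasseur [23] obtain condition numbers which are polylogarithmic in $p$.

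We improve the results of [3] in three respects.

- The logarithmic factors in (3) are removed for all $p$, uniformly in $\alpha$ (Theorem 4.8). As in [3], a robust lowest order solver is assumed. The operation count includes assembly and matrix-vector products if the elements are affine and the coefficients are piecewise polynomials of bounded degree.
- The local spaces may be given by arbitrary downward closed sets of degrees. This covers serendipity spaces, anisotropic degrees and unbounded degree jumps between neighbours.
- For tensor product elements, shape regularity and the lowest order solver can be dropped if the number of elements is moderate compared with the degrees. We require that the local forms are equivalent to forms without mixed derivatives (Section 5).

All meshes are free of hanging nodes, and the right-hand side vectors are regarded as given. The results are theoretical, and the constants have not been optimized.

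The idea of reading Legendre coefficients as grid functions with weighted norms is taken from [1, 2, 4, 15], and the use of wavelets on that grid from [1, 4]. The new ingredient is Theorem 4.4. It provides one frame for all degrees, includes the boundary values without logarithmic loss, and never represents a polynomial by frame elements of higher degree. The last property comes from one-sided coefficient functionals, a device inspired by Rychkov's reproducing formula [21].

Section 2 states the assumptions, and Section 3 introduces the discretization. Section 4 constructs the solver and proves the main result. Section 5 treats anisotropic meshes.

For numbers, quadratic forms and symmetric matrices, $A\preceq B$ means $A\le CB$ with $C$ independent of $\alpha$, the mesh size and all degrees. We write $A\sim B$ if $A\preceq B\preceq A$. The same independence is understood in $\mathcal O(\cdot)$. Moreover, $\mathbb N=\{1,2,\dots\}$, logarithms are to base 2, and $0<\varepsilon\le1/2$.

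## 2 Setting of the problem

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^d$, with $d\ge2$ fixed, is a bounded Lipschitz polytope. The matrix $D\in L_\infty(\Omega)^{d\times d}$ is symmetric and uniformly positive definite, and $0\le c\in L_\infty(\Omega)$. On $H^1_{\Gamma_D}(\Omega)$ one has $\mathfrak a(v,v)\sim\|v\|^2_{H^1(\Omega)}$. Finally, $\alpha>0$ and $y_d,f\in L_2(\Omega)$.*

The unique solution is characterized by (2) and an adjoint state $q\in H^1_{\Gamma_D}(\Omega)$ with

$$\mathfrak a(v,q)=\langle y_d-y,v\rangle_\Omega\quad\forall v\in H^1_{\Gamma_D}(\Omega),\qquad \alpha u=q. \tag{4}$$

Put $\eta=\sqrt\alpha$ and $\mathfrak p(v)=\|v\|_{L_2(\Omega)}^2+\eta\,\mathfrak a(v,v)$. Errors are measured in the norm used in [3, 22],

$$|||(y,u,q)|||^2=\mathfrak p(y)+\alpha\|u\|^2_{L_2(\Omega)}+\alpha^{-1}\mathfrak p(q). \tag{5}$$

## 3 Galerkin discretization

Let $\mathcal T$ be a mesh of $N_{\mathcal T}$ elements $T=\Phi_T([-1,1]^d)$, where each $\Phi_T$ is a multilinear diffeomorphism. The mesh is conforming: two elements meet in a common face or not at all, and their parametrizations of that face differ by a symmetry of the cube. Faces of dimension $d-1$ are called facets, and $\Gamma_D$ is a union of facets.

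**Assumption 3.1.** *With $h_T=\operatorname{diam}T$, one has $\|\nabla\Phi_T\|_{L_\infty}\preceq h_T$ and $\|(\nabla\Phi_T)^{-1}\|_{L_\infty}\preceq h_T^{-1}$.*

In particular, each face belongs to a bounded number of elements.

Let $L_k$ be the Legendre polynomials with $L_k(1)=1$. The one-dimensional shape functions are

$$\widehat L_{0/1}(\xi)=\frac{1\pm\xi}2,\qquad \widehat L_k=\frac{L_k-L_{k-2}}{2k-1}\quad(k\ge2).$$

They satisfy $\widehat L_k'=L_{k-1}$ for $k\geq2$.

A finite nonempty set $\Lambda\subset\mathbb N^d$ is *downward closed* if $k\in\Lambda$, $l\in\mathbb N^d$ and $l\le k$ componentwise imply $l\in\Lambda$. Let $\mathcal P_\Lambda$ be the span of the products of shape functions whose vector of degrees lies in $\Lambda$. Thus $\Lambda=\{1,\dots,p\}^d$ gives the space $\mathcal Q_p$ used in [3].

For arbitrary downward closed sets $\Lambda_T$, define

$$\mathbb V=\{v\in H^1_{\Gamma_D}(\Omega): v_T:=v\circ\Phi_T\in\mathcal P_{\Lambda_T}\ \ \forall T\},\qquad N=\sum_T|\Lambda_T|.$$

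We use the usual hierarchical basis of $\mathbb V$. A face not contained in $\overline{\Gamma_D}$ carries those of its shape functions which are admitted by all elements containing it. On each element of its support, a basis function equals one shape function up to sign.

**Remark 3.2.** One has $\dim\mathbb V\le2^dN$. For $\mathcal Q_p$ with $p\ge2$, counting interior functions gives $N\le2^d\dim\mathbb V$.

In general, $N\preceq\dim\mathbb V+N_{\mathcal T}$ if the $\Lambda_T$ are the smallest sets describing $\mathbb V$. Indeed, each $k\in\Lambda_T\setminus\{(1,\dots,1)\}$ is then dominated by the degree vector of a basis function on some face. Raising the tangential entries of $k$ to at least 2 gives the degree vector of a basis function on that face. This map is at most $2^d$-to-one.

State, control and adjoint state are all discretized in $\mathbb V$, so $\alpha u=q$ also holds for the discrete solution. With $q=\eta z$ and $u=z/\eta$, the Galerkin equations become

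$$\mathcal A\begin{bmatrix}\underline y\\ \underline z\end{bmatrix}=\begin{bmatrix}\underline y_d\\ \eta\underline f\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}M&\eta K\\ \eta K&-M\end{bmatrix}, \tag{6}$$

where $\underline y_d$ and $\underline f$ are the load vectors. Let $Y=M+\eta K$ and $\mathcal Y=\operatorname{diag}(Y,Y)$. The norm (5) and the $\mathcal Y$-norm of $(\underline y,\underline z)$ differ by a factor of at most $\sqrt2$.

**Lemma 3.3.** *Let all $\Phi_T$ be affine, and let $D$ and $c$ be elementwise polynomials of bounded degree. Then $\mathcal A$ can be assembled and applied in $\mathcal O(N)$ operations.*

*Proof.* Each entry of an element matrix is a combination of boundedly many products of integrals $\int_{-1}^1\xi^r\widehat L_k^{(s)}\widehat L_l^{(t)}\,d\xi$, with $s,t\in\{0,1\}$ and bounded $r$. By orthogonality, these integrals vanish for $|k-l|>r+3$. The others follow from the three-term recurrence in $\mathcal O(1)$ operations each. □

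## 4 The solution to the linear system

### 4.1 A solver for the saddle point system

The following reduction is due to Zulehner [24]. We include the short proof.

**Lemma 4.1.** *Let $C$ be symmetric with $C\sim Y$. Then MINRES for (6), with preconditioner $\mathcal C=\operatorname{diag}(C,C)$ and initial guess zero, reaches relative error $\varepsilon$ in the norm (5) after $\mathcal O(\log\varepsilon^{-1})$ steps.*

*Proof.* Use a basis of generalized eigenvectors, $\eta K\underline w=\mu M\underline w$ with $\mu\ge0$. In this basis $\mathcal Y^{-1}\mathcal A$ splits into $2\times2$ blocks with eigenvalues $\pm\sqrt{1+\mu^2}/(1+\mu)$. Hence

$$2^{-1/2}\|\underline e\|_{\mathcal Y}\le\|\mathcal A\underline e\|_{\mathcal Y^{-1}}\le\|\underline e\|_{\mathcal Y}. \tag{7}$$

If $c_1C\le Y\le c_2C$, the eigenvalues of $\mathcal C^{-1}\mathcal A$ therefore have moduli in $[c_1/\sqrt2,c_2]$. Put $\rho=\sqrt2c_2/c_1$. By the standard MINRES estimate [12], $2k$ steps multiply the $\mathcal C^{-1}$-norm of the residual by at most $2((\rho-1)/(\rho+1))^k$. Estimate (7) converts this into the error bound. □

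### 4.2 A degree preserving frame in one dimension

Even and odd polynomials are orthogonal in $L_2(-1,1)$, and so are their derivatives. We therefore first fix a parity $\sigma\in\{0,1\}$.

For a polynomial $v=\sum_{i\ge0}a_iL_{2i+\sigma}$, put $t_i=\sum_{l\ge i}a_l$. Summation by parts gives $v=t_0L_\sigma+\sum_{i\ge1}t_i(L_{2i+\sigma}-L_{2i+\sigma-2})$. Since $\|L_k\|^2=2/(2k+1)$ and $t_0=a_0+t_1$, we obtain

$$\begin{aligned}\|v\|^2&\sim a_0^2+\sum_{i\ge1}a_i^2/i,\\ \|v'\|^2&=2\sigma t_0^2+2\sum_{i\ge1}(4i+2\sigma-1)t_i^2\sim\sigma a_0^2+\sum_{i\ge1}i\,t_i^2.\end{aligned} \tag{8}$$

In what follows, $j\ge0$ is a level, $n\ge1$ is a position, and $H=2^j$. Let $I_{j,n}=\{nH,\dots,(n+1)H-1\}$ and

$$\beta_{j,n}=\frac1H\sum_{i\in I_{j,n}}L_{2i+\sigma},\qquad \lambda_{j,n}=n4^j.$$

Define

$$\psi_{j,1}=\beta_{j,1},\qquad\psi_{j,2}=\beta_{j,2}-\beta_{j,1},\qquad\psi_{j,n}=\beta_{j,n}-2\beta_{j,n-1}+\beta_{j,n-2}\quad(n\ge3).$$

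The degree of $\psi_{j,n}$ is $2(n+1)H-2+\sigma$.

All stability estimates will follow from one lemma. For a sequence $g$ on $\mathbb Z$, let $\operatorname{Var}g=\sum_i|g(i)-g(i-1)|$. We call $(g_{j,n})$ a *family of profiles* if

- $g_{j,n}$ vanishes outside $J_{j,n}=\{i\ge1:(n-2)H\le i\le(n+9)H\}$,
- $\operatorname{Var}g_{j,n}\preceq1$ uniformly in $j$ and $n$, and hence $|g_{j,n}|\preceq1$,
- $\sum_ig_{j,n}(i)=0$ for $n\ge3$.

**Lemma 4.2.** *Let $(g_{j,n})$ be a family of profiles. Let either $\tau=1/2$, or $\tau=-1/2$ and $g_{j,n}(i)=0$ for $i<H$. Then the sequences*

$$f_{j,n}(i)=H^{-1/2}\Big(\frac i{nH}\Big)^{\tau}g_{j,n}(i)$$

*satisfy, in $\ell_2(\mathbb N)$,*

$$\sum_{j,n}\langle f_{j,n},z\rangle^2\preceq\|z\|^2,\qquad\Big\|\sum_{j,n}e_{j,n}f_{j,n}\Big\|^2\preceq\sum_{j,n}e_{j,n}^2.$$

*Proof.* The two estimates are equivalent by duality. The weight $(i/nH)^\tau$ is monotone and uniformly bounded on $J_{j,n}$, where we restrict to $i\ge H$ if $\tau=-1/2$. For $n\ge3$ it equals $1+\mathcal O(1/n)$ there. Thus

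$$\operatorname{Var}f_{j,n}\preceq H^{-1/2},\qquad\Big|\sum_if_{j,n}(i)\Big|\preceq H^{1/2}/n.$$

We can therefore write $f_{j,n}=f^0_{j,n}+\mu_{j,n}H^{-1/2}\mathbf 1_{I_{j,n}}$ with $|\mu_{j,n}|\preceq1/n$. Here $f_{j,n}^0$ has sum zero, support in $J_{j,n}$ and variation $\preceq H^{-1/2}$.

For the second summands, the Cauchy–Schwarz inequality gives

$$\sum_{j,n}\frac{\mu_{j,n}^2}H\Big(\sum_{i\in I_{j,n}}z_i\Big)^2\preceq\sum_{i\ge1}z_i^2\sum_{j:\,2^j\le i}\lfloor2^{-j}i\rfloor^{-2}\preceq\|z\|^2.$$

For the first summands, let $j\le j'$. Because $f^0_{j,n}$ has sum zero,

$$|\langle f^0_{j,n},f^0_{j',n'}\rangle|\preceq2^{j/2}\operatorname{osc}_{J_{j,n}}f^0_{j',n'}.$$

The sets $J_{j,n}$ of one level have bounded overlap. Summation over $n$ therefore gives at most a multiple of $2^{j/2}\operatorname{Var}f^0_{j',n'}\preceq2^{(j-j')/2}$. For fixed $n$, only boundedly many $n'$ contribute, so the sum over $n'$ obeys the same bound. The Gram matrix of the $f^0_{j,n}$ thus has bounded absolute row sums, and so it is bounded on $\ell_2$. □

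**Lemma 4.3.** *Let $v=\sum_{i\ge1}a_iL_{2i+\sigma}$ be a polynomial.*

1. *Every finite representation $v=\sum e_{j,n}\psi_{j,n}$ satisfies*
$$\sum_{i\ge1}a_i^2/i\preceq\sum_{j,n}e_{j,n}^2/\lambda_{j,n},\qquad\sum_{i\ge1}i\,t_i^2\preceq\sum_{j,n}\lambda_{j,n}e_{j,n}^2. \tag{9}$$
2. *There is a representation, depending linearly on $v$, for which both converse estimates hold. Its coefficient $e_{0,n}$ depends only on the $a_i$ with $i\ge n$. For $j\ge1$, its coefficient $e_{j,n}$ depends only on the $a_i$ with $i\ge(n+1)H$.*

*Proof.* 1. Let $a^{j,n}$ and $t^{j,n}$ be the two sequences belonging to $\psi_{j,n}$, set to zero for $i\le0$. For $n\ge3$, second differences annihilate affine functions, so

$$\sum_ia_i^{j,n}=0,\qquad\sum_{i\ge1}t_i^{j,n}=\sum_ii\,a_i^{j,n}=0.$$

The first identity also shows that $t^{j,n}$ vanishes to the left of $J_{j,n}$. Hence $(Ha^{j,n})$ and $(t^{j,n})$ are families of profiles, and $a^{j,n}_i=0$ for $i<H$.

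Apply Lemma 4.2 with $\tau=-1/2$ and $\tau=1/2$, respectively. The resulting sequences are $\lambda_{j,n}^{1/2}i^{-1/2}a_i^{j,n}$ and $\lambda_{j,n}^{-1/2}i^{1/2}t_i^{j,n}$. This gives (9).

2. The proof has three steps.

**One-sided kernels.** Let

$$\kappa(s)=\tfrac14\big(17(s-1)_+-20(s-2)_++7(s-3)_+\big),\qquad\omega(s)=\tfrac12s(s+1).$$

For $s\ge3$, direct calculation gives $\kappa(s)=s+\frac12$ and $\int_0^s\kappa=\omega(s)$. Define

$$k_{0,n}(i)=(i-n+1)_+,\qquad k_{j,n}(i)=\kappa\Big(\frac{i+1/2}H-n\Big)\quad(j\ge1).$$

These kernels have the following properties.

- (K1) $k_{j,n}(i)=0$ for $i<nH$. If $j\ge1$, this holds for $i<(n+1)H$.
- (K2) $k_{j,n}(i)=(i+\frac12)/H-n+\frac12$ for $i\ge(n+3)H$.
- (K3) $\sum_{i<XH}k_{j,n}(i)=H\omega(X-n)$ for integers $X\ge n+3$.
- (K4) The differences $k_{j,n}(i)-k_{j,n}(i-1)$ have variation $\preceq1/H$.

For $j=0$ they are immediate. For $j\ge1$, (K3) is the exactness of the midpoint rule on the linear pieces of $\kappa$, and (K4) holds because $\kappa'$ has bounded variation.

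**The representation.** Put

$$G_{j,n}=\sum_ik_{j,n}(i)a_i,\qquad w_{j,n}=G_{j,n}-2G_{j,n+1}+G_{j,n+2},\qquad Q_jv=\sum_{n\ge1}w_{j,n}\beta_{j,n}.$$

Then $w_{0,n}=a_n$, so $Q_0v=v$. By (K1), all sums are finite and $Q_jv=0$ for large $j$. For $m\ge1$, set

$$\begin{aligned}e_{j,2m}&=G_{j,2m}-\tfrac12(3G_{j+1,m}+G_{j+1,m+1}),\\ e_{j,2m+1}&=G_{j,2m+1}-\tfrac12(G_{j+1,m}+3G_{j+1,m+1}),\\ e_{j,1}&=w_{j,1}+e_{j,2}-e_{j,3}.\end{aligned} \tag{10}$$

In $\sum_ne_{j,n}\psi_{j,n}$, the coefficient of $\beta_{j,1}$ is $e_{j,1}-e_{j,2}+e_{j,3}=w_{j,1}$. For $n\ge2$, the coefficient of $\beta_{j,n}$ is

$$e_{j,n}-2e_{j,n+1}+e_{j,n+2}=w_{j,n}-\tfrac12w_{j+1,\lfloor n/2\rfloor}.$$

Since $\beta_{j+1,m}=\frac12(\beta_{j,2m}+\beta_{j,2m+1})$, it follows that

$$\sum_ne_{j,n}\psi_{j,n}=Q_jv-Q_{j+1}v.$$

Summation over $j$ gives $v$. The stated dependence on the $a_i$ follows from (K1) and (10).

**Stability.** Write $e_{j,n}=\sum_ir_{j,n}(i)a_i$. The affine parts in (K2) cancel in each line of (10). Together with (K1), this shows that $r_{j,n}$ is supported in $nH\le i<(n+9)H$.

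Let $r'_{j,n}(i)=r_{j,n}(i)-r_{j,n}(i-1)$. This sequence has sum zero, and $\operatorname{Var}r'_{j,n}\preceq1/H$ by (K4). Consequently, $\operatorname{Var}r_{j,n}\preceq1$.

Next, sum the kernels over $i<2(m+Z)H$ for a large integer $Z$. By (K3),

$$\begin{aligned}\sum_ir_{j,2m}(i)&=H\big(\omega(2Z)-3\omega(Z)-\omega(Z-1)\big)=0,\\ \sum_ir_{j,2m+1}(i)&=H\big(\omega(2Z-1)-\omega(Z)-3\omega(Z-1)\big)=0.\end{aligned}$$

Thus $(r_{j,n})$ and $(Hr'_{j,n})$ are families of profiles which vanish for $i<H$.

Lemma 4.2 for $(r_{j,n})$, with $\tau=1/2$ and $z_i=i^{-1/2}a_i$, gives the converse of the first estimate in (9). Summation by parts yields $e_{j,n}=\sum_{i\ge1}r'_{j,n}(i)t_i$. Lemma 4.2 for $(Hr'_{j,n})$, with $\tau=-1/2$ and $z_i=i^{1/2}t_i$, gives the converse of the second. □

We now mark the parity by a superscript and separate the two endpoints. The frame $(\theta_\nu)_{\nu\in\mathcal I}$, with $\mathcal I=\mathcal G^+\cup\mathcal G^-\cup\mathcal W$, consists of the following polynomials and weights $\lambda_\nu$.

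- The sets $\mathcal G^\pm$ index $\varphi_0^\pm=(1\pm\xi)/2$ and $\varphi_j^\pm=\frac12(\psi^0_{j,1}\pm\psi^1_{j,1})$, $j\ge1$. The weight of $\varphi_j^\pm$ is $4^j$. One has $\varphi_j^\pm(\pm1)=1$ and $\varphi_j^\pm(\mp1)=0$.
- The set $\mathcal W$ indexes the $\psi^\sigma_{j,n}$ with $n\ge2$, with weights $n4^j$. It also indexes the two functions $\psi^\sigma_{0,1}-L_\sigma$, with weight 1. All these functions vanish at $\pm1$.

Write $\deg\nu=\deg\theta_\nu$, and let $x_j^\pm$ denote the coefficient of $\varphi_j^\pm$. For finitely supported $x$, put

$$Sx=\sum_\nu x_\nu\theta_\nu,\qquad\mathfrak m(x)=\sum_\nu\frac{x_\nu^2}{\lambda_\nu},\qquad\mathfrak s(x)=(x_0^+-x_0^-)^2+\sum_{\deg\nu\ge2}\lambda_\nu x_\nu^2.$$

The reflection $\xi\mapsto-\xi$ acts on coefficients by exchanging $x_j^+$ and $x_j^-$ and changing the signs of the odd members of $\mathcal W$. This action commutes with $S$.

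**Theorem 4.4.** *There is a linear map $R$ from polynomials to finitely supported sequences with the following properties.*

1. *$SRv=v$, and $R$ commutes with the reflection. If $\deg v\le p$ and $p\geq1$, then $(Rv)_\nu=0$ whenever $\deg\nu>p$.*
2. *With absolute constants,*
$$\|Sx\|^2\preceq\mathfrak m(x),\quad\|(Sx)'\|^2\preceq\mathfrak s(x),\quad\mathfrak m(Rv)\preceq\|v\|^2,\quad\mathfrak s(Rv)\preceq\|v'\|^2.$$
3. *At most $4p$ indices have $\deg\nu\le p$. For $x$ supported on them, the coefficients of $Sx$ in the basis $(\widehat L_k)$ can be computed in $\mathcal O(p)$ operations. The transposed map has the same cost.*

*Proof.* One has $Sx=\sum_\sigma\big(a_0^\sigma L_\sigma+\sum_{j,n}e^\sigma_{j,n}\psi^\sigma_{j,n}\big)$ under the invertible substitution

$$x_0^\pm=(a_0^0+e^0_{0,1})\pm(a_0^1+e^1_{0,1}),\qquad x_j^\pm=e^0_{j,1}\pm e^1_{j,1}\quad(j\ge1),$$

where $x_\nu$ equals the corresponding $e^\sigma_{j,n}$ for $\nu\in\mathcal W$. In these variables,

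$$\mathfrak m(x)\sim\sum_\sigma\Big((a_0^\sigma)^2+\sum_{j,n}\frac{(e^\sigma_{j,n})^2}{\lambda_{j,n}}\Big),\qquad\mathfrak s(x)\sim\sum_\sigma\Big(\sigma(a_0^\sigma)^2+\sum_{j,n}\lambda_{j,n}(e^\sigma_{j,n})^2\Big).$$

Define $Rv$ by taking $a_0^\sigma$ from the Legendre expansion of $v$ and $e^\sigma_{j,n}$ from Lemma 4.3(2). Part 2 follows from (8) and Lemma 4.3. Since $R$ treats the parities separately, it commutes with the reflection.

If $e^\sigma_{0,n}\ne0$, then $\deg v\ge2n+\sigma=\deg\psi^\sigma_{0,n}$. If $j\ge1$ and $e^\sigma_{j,n}\neq0$, then $\deg v\ge2(n+1)H$. This exceeds the degrees of both $\psi^0_{j,n}$ and $\psi^1_{j,n}$, which proves part 1.

For each parity, level $j$ has at most $2^{-j-1}p$ functions of degree at most $p$. The total number of indices is therefore at most $2p+2\le4p$. To evaluate $Sx$, first form the coefficients of the $\beta_{j,n}$. Then descend through the levels using $\beta_{j+1,m}=\frac12(\beta_{j,2m}+\beta_{j,2m+1})$. This gives the Legendre coefficients in $\mathcal O(p)$ operations. Their tail sums $t_i$ give the coefficients in the basis $(\widehat L_k)$. Transposing these steps and reversing their order gives the transposed map. □

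The map $R$ is needed only in proofs. The algorithm uses $S$ and its transpose.

### 4.3 The additive Schwarz preconditioner

On each element, consider arrays $x_T=(x_{T,\nu})_{\nu\in\mathcal I^d}$ which vanish unless $(\deg\nu_1,\dots,\deg\nu_d)\in\Lambda_T$. The *trace* of $x_T$ on the facet $\xi_i=\pm1$ is the array on $\mathcal I^{d-1}$ obtained by summing over $\nu_i\in\mathcal G^\pm$. Symmetries of a facet act on such arrays by permutations of the directions and by reflections.

Let $\mathbb X$ be the space of all $x=(x_T)_{T\in\mathcal T}$ satisfying two conditions:

- on each interior facet, the two traces agree under the symmetry relating the two parametrizations;
- on each Dirichlet facet, the trace vanishes.

Define $Ex$ by $(Ex)_T=S^{\otimes d}x_T$. For weights $b_{T,0}>0$ and $b_{T,i}\ge0$, put

$$\begin{aligned}\mathfrak b(v)&=\sum_T\Big(b_{T,0}\|v_T\|^2+\sum_{i=1}^db_{T,i}\|\partial_iv_T\|^2\Big),\\ \tilde{\mathfrak b}(x)&=\sum_T\Big(b_{T,0}\,\mathfrak m^{\otimes d}(x_T)+\sum_{i=1}^db_{T,i}\,\mathfrak s_i(x_T)\Big).\end{aligned} \tag{11}$$

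The norms are those of $L_2((-1,1)^d)$. The form $\mathfrak s_i$ is the tensor product with $\mathfrak s$ in direction $i$ and $\mathfrak m$ in the other directions.

The next lemma uses the fictitious space argument of Nepomnyaschikh [18] and the unidirectional principle known from sparse grids [9]. It does not require Assumption 3.1.

**Lemma 4.5.** *The map $E$ sends $\mathbb X$ onto $\mathbb V$, and*

$$\mathfrak b(v)\sim\min\{\tilde{\mathfrak b}(x):x\in\mathbb X,\ Ex=v\}.$$

*The element arrays have $\mathcal O(N)$ entries in total. In terms of these entries, $E$ and its transpose can be applied in $\mathcal O(N)$ operations. All constants depend only on $d$.*

*Proof.* We have $(Sx)(\pm1)=\sum_jx_j^\pm$, and hence $\sum_j(Rv)_j^\pm=v(\pm1)$. The tensor powers of $S$ and $R$ therefore commute with taking traces. They also commute with the symmetries of a facet. Neither map increases the degree in any direction, and $\Lambda_T$ is downward closed. Thus $E\mathbb X\subset\mathbb V$, and $v\mapsto(R^{\otimes d}v_T)_T$ is a right inverse of $E$ with values in $\mathbb X$.

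Tensor products preserve inequalities between positive semidefinite forms. Theorem 4.4(2) therefore gives

$$\mathfrak b(Ex)\preceq\tilde{\mathfrak b}(x),\qquad\tilde{\mathfrak b}\big((R^{\otimes d}v_T)_T\big)\preceq\mathfrak b(v).$$

This proves the equivalence.

Every nonempty line of $\Lambda_T$ in a coordinate direction has the form $\{1,\dots,p\}$. Replacing degrees by frame indices or shape function indices in one direction thus multiplies the number of entries by at most 4. The same holds after such a replacement in other directions. Hence every array indexed by a mixture of these three kinds of indices, with degree vectors in $\Lambda_T$, has at most

$$4^d|\Lambda_T| \tag{12}$$

entries. Apply $S$ line by line, one direction after another. By Theorem 4.4(3) and (12), this costs $\mathcal O(|\Lambda_T|)$ operations. Finally, read each global coefficient from one fixed element of its support. The transposed steps have the same cost. □

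Let $\mathbb V_h\subset\mathbb V$ be the multilinear subspace, let $P_h^\top$ be its inclusion matrix, and put $Y_h=P_hYP_h^\top$.

**Assumption 4.6.** *There is a symmetric matrix $C_h\sim Y_h$ such that $C_h^{-1}$ can be set up and applied in $\mathcal O(N)$ operations.*

This is the ingredient used in [3, (24)]. For multilevel methods of this kind on nested quasi-uniform meshes, see [6, 19]. The assumption is trivial on a fixed mesh. Remark 5.5 gives a further sufficient condition.

On $\mathbb X$, consider the form

$$\sum_{T,\nu}\frac{h_T^d+\eta h_T^{d-2}\sum_{i=1}^d\lambda_{\nu_i}^2}{\lambda_{\nu_1}\cdots\lambda_{\nu_d}}\;x_{T,\nu}^2. \tag{13}$$

Let $W$ be its matrix in a basis of $\mathbb X$, and denote the matrix of $E$ by the same letter. The preconditioner is

$$C^{-1}=P_h^\top C_h^{-1}P_h+EW^{-1}E^\top. \tag{14}$$

It does not depend on the choice of the basis of $\mathbb X$.

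**Theorem 4.7.** *Under Assumptions 2.1, 3.1 and 4.6, one has $C\sim Y$. The operator $C^{-1}$ can be set up and applied in $\mathcal O(N)$ operations.*

*Proof.* **Spectral equivalence.** In (11), choose $b_{T,0}=h_T^d+\eta h_T^{d-2}$ and $b_{T,i}=\eta h_T^{d-2}$. Since $\mathfrak m(x)+\mathfrak s(x)\sim\sum_\nu\lambda_\nu x_\nu^2$, the form $\tilde{\mathfrak b}$ is equivalent to (13). By scaling,

$$\mathfrak b(v)\sim\sum_T\Big((1+\eta h_T^{-2})\|v\|^2_{L_2(T)}+\eta|v|^2_{H^1(T)}\Big)\succeq\mathfrak p(v).$$

The quadratic form of $C$ at $v$ is the minimum of $\underline v_h^\top C_h\underline v_h+\underline x^\top W\underline x$ over all decompositions $v=v_h+Ex$. Lemma 4.5 and Assumption 4.6 give

$$\underline v^\top C\underline v\sim\min_{v_h\in\mathbb V_h}\big(\mathfrak p(v_h)+\mathfrak b(v-v_h)\big).$$

The right-hand side is $\succeq\mathfrak p(v)$ by the triangle inequality.

For the converse, let $v_h$ be the Clément interpolant [10]. Its nodal values are the patch means of $v$, or zero at Dirichlet vertices. It satisfies the standard estimates

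$$\|v_h\|_{L_2(\Omega)}\preceq\|v\|_{L_2(\Omega)},\qquad\|v_h\|_{H^1(\Omega)}^2+\sum_Th_T^{-2}\|v-v_h\|^2_{L_2(T)}\preceq\|v\|^2_{H^1(\Omega)}.$$

Thus $\mathfrak p(v_h)+\mathfrak b(v-v_h)\preceq\|v\|_{L_2(\Omega)}^2+\eta\|v\|^2_{H^1(\Omega)}\sim\mathfrak p(v)$.

**Block structure of $W$.** Assign a label $(F,\mu)$ to each entry $x_{T,\nu}$. The face $F$ of $T$ is given by $\xi_i=\pm1$ for all $i$ with $\nu_i\in\mathcal G^\pm$, where $F=T$ is allowed. The tuple $\mu\in\mathcal W^{\dim F}$ lists the remaining indices in the order of a fixed parametrization of $F$.

Each scalar equation defining $\mathbb X$ involves entries with only one label. Indeed, it sums over the levels of one normal index in $\mathcal G^\pm$, while all tangential indices are fixed. Hence $\mathbb X=\bigoplus_{F,\mu}\mathbb X_{F,\mu}$. This sum is orthogonal for the diagonal form (13), so $W$ is block diagonal in a basis adapted to it.

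**Cost.** For $T\supset F$, let $s_{T,F,\mu}$ be the number of points of $\Lambda_T$ whose components tangential to $F$ are the degrees of $\mu$. If this number is zero, $T$ has no entry with label $(F,\mu)$.

Otherwise, downward closedness bounds the normal components of these points by $s_{T,F,\mu}$. Since $\deg\varphi_j^\pm\ge2^j$, the element $T$ has at most $(1+\log s_{T,F,\mu})^d$ entries with this label. Only boundedly many elements contain $F$. The total number $n_{F,\mu}$ of entries with label $(F,\mu)$ therefore satisfies

$$n_{F,\mu}^3\preceq\sum_{T\supset F}s_{T,F,\mu}.$$

By (12), $\sum_\mu s_{T,F,\mu}\preceq|\Lambda_T|$. Each element has $3^d$ faces, so

$$\sum_{F,\mu}n_{F,\mu}^3\preceq N.$$

Each entry occurs in at most $d$ equations. Dense linear algebra thus yields a basis of $\mathbb X_{F,\mu}$ and the Cholesky factor of its block in $\mathcal O(n_{F,\mu}^3)$ operations. The block solve and the changes of basis cost $\mathcal O(n_{F,\mu}^2)$. Lemma 4.5 and Assumption 4.6 bound the remaining work. □

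### 4.4 Final complexity estimate

**Theorem 4.8.** *Let Assumptions 2.1, 3.1 and 4.6 hold, and let the $\Lambda_T$ be arbitrary downward closed sets. After a set-up of $\mathcal O(N)$ operations, MINRES with the preconditioner $\operatorname{diag}(C,C)$ from (14) solves (6) to relative accuracy $\varepsilon$ in the norm (5) in $\mathcal O(\log\varepsilon^{-1})$ steps. Each step consists of one product with $\mathcal A$ and $\mathcal O(N)$ further operations.*

*If the elements are affine and $D,c$ are elementwise polynomials of bounded degree, the total cost, including matrix assembly, is*

$$\mathcal O(N\log\varepsilon^{-1}).$$

*The constants are independent of $\alpha$, the mesh size and the sets $\Lambda_T$. No eigenvalue estimates have to be computed.*

*Proof.* Theorem 4.7 gives the cost of the preconditioner and the hypothesis of Lemma 4.1, which bounds the number of steps. Lemma 3.3 gives the cost of assembling and applying $\mathcal A$. □

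**Remark 4.9.** For each fixed $\varepsilon$, the total cost is also $\mathcal O(N)$ for non-affine multilinear elements, with a constant depending on $\varepsilon$. For elementwise polynomial $D$ and $c$ of bounded degree, the only non-polynomial factor in the element integrals is $1/|\det\nabla\Phi_T|$. By Assumption 3.1, a geometric series with $\mathcal O(\log\varepsilon^{-1})$ terms approximates it to relative accuracy $\varepsilon$. The resulting matrix $\tilde K$ satisfies $-\varepsilon K\le\tilde K-K\le\varepsilon K$, and the proof of Lemma 3.3 applies to it. By (7), the relative change of the solution is $\mathcal O(\varepsilon)$.

## 5 Anisotropic meshes

Small values of $\alpha$ can produce boundary layers, which call for thin elements. In this section we drop Assumptions 3.1 and 4.6. The constants depend only on $d$ and on the constants in the hypotheses stated below.

**Assumption 5.1.** *Each $\Lambda_T$ is a box $\prod_{i=1}^d\{1,\dots,p_{T,i}\}$. Weights are known for which $\mathfrak p\sim\mathfrak b$ on $\mathbb V$, with $\mathfrak b$ from (11).*

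For example, let the elements be axis-parallel boxes, let $D$ be diagonal, and let $D$ and $c$ be elementwise constant. Then $\mathfrak p=\mathfrak b$ for suitable weights, whatever the aspect ratios and coefficient jumps.

The next lemma is known. It combines results of Gremban [13], Boman and Hendrickson [5], and Elkin, Emek, Spielman and Teng [11].

**Lemma 5.2.** *Let $A$ be symmetric and strictly diagonally dominant, with positive diagonal and $m$ nonzero entries. A symmetric operator $Z\sim A^{-1}$ can be set up and applied deterministically in $\mathcal O(m^{3/2}\log^2(2m))$ operations.*

*Proof.* Write $A=\Delta+A_+-A_-$, where $\Delta$ is the diagonal and $A_\pm$ are the positive and negative parts of the remainder. The matrix

$$\bar A=\begin{bmatrix}\Delta-A_-&-A_+\\-A_+&\Delta-A_-\end{bmatrix}$$

is the Laplacian of a connected weighted graph with one additional, grounded vertex. Moreover, $A^{-1}=\frac12[I,-I]\bar A^{-1}[I,-I]^\top$. It therefore suffices to treat $\bar A$.

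By [11], a spanning tree with total stretch $s\preceq m\log^3(2m)$ can be computed in $\mathcal O(m\log^2(2m))$ operations. Here $s=\sum_ew_e\sum_{e'}w_{e'}^{-1}$, where $w_e$ are the edge weights and $e'$ runs over the tree path between the ends of $e$.

The Cauchy–Schwarz inequality along these paths gives $A_0\le\bar A\le sA_0$ for the grounded tree Laplacian $A_0$. A solve with $A_0$ costs $\mathcal O(m)$. Hence $\mathcal O(\sqrt s)$ steps of the preconditioned Chebyshev iteration define the required operator. □

Let $p=\max_{T,i}p_{T,i}$, and put

$$m_*=N_{\mathcal T}\log^d(2p),\qquad N_*=\sum_T|\Lambda_T|\sum_{i<l}\frac{\log(2p_{T,i})\log(2p_{T,l})}{p_{T,i}\,p_{T,l}}.$$

**Theorem 5.3.** *Under Assumption 5.1, there is a symmetric $C\sim Y$ whose inverse can be set up and applied in*

$$\mathcal O\big(N+N_*\,m_*^{1/2}\log^2(2m_*)\big) \tag{15}$$

*operations.*

*Proof.* By Lemma 4.5, it suffices to precondition $\tilde{\mathfrak b}$ on $\mathbb X$ at this cost.

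**Change of variables.** In every direction, replace $x_j^\pm$ by the partial sums $U_j^\pm=\sum_{l\le j}x_l^\pm$. This substitution and its inverse have linear cost. The sequence $(2^{-j}U_j^\pm)$ is the convolution of $(2^{-j}x_j^\pm)$ with $(2^{-j})$, and the inverse operation has two terms. Therefore

$$\begin{aligned}\mathfrak m(x)&\sim\sum_{\pm,\,j\ge0}4^{-j}(U_j^\pm)^2+\sum_{\nu\in\mathcal W}x_\nu^2/\lambda_\nu,\\ \mathfrak s(x)&=(U_0^+-U_0^-)^2+\sum_{\pm,\,j\ge1}4^j(U_j^\pm-U_{j-1}^\pm)^2+\sum_{\nu\in\mathcal W}\lambda_\nu x_\nu^2.\end{aligned}$$

Denote the entries of the transformed arrays by $U_a$. Then $\tilde{\mathfrak b}$ is equivalent to a nonnegative combination of $\mathcal O(N)$ terms $U_a^2$ and $(U_a-U_b)^2$. Every $U_a^2$ has a positive coefficient.

**Elimination of the constraints.** In the normal direction, a trace picks the last partial sum. In a tangential direction, the partial sums are constant beyond the last level present on the element. Thus the equations defining $\mathbb X$ take the form $U_a=\pm U_b$ or $U_a=0$.

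There are $\mathcal O(N)$ distinct equations. To see this, group the entries of each element by their indices from $\mathcal W$ and the directions of these indices. Two neighbouring groups of sizes $r$ and $r'$ are linked by at most $rr'\le r^2+r'^2$ equations. Each group is linked to at most $2d$ others. Its size is $\preceq\prod_i\log(2p_{T,i})$, with the product over the remaining directions, so $\sum r^2\preceq N$.

A graph search now eliminates the equations in linear time. Each class of linked entries either vanishes or is described by one unknown, up to signs. The resulting matrix is symmetric and strictly diagonally dominant.

**Solution of the blocks.** The form and the equations link only entries with the same multiset of indices from $\mathcal W$. The matrix therefore has one diagonal block for each such multiset.

- For multisets of size $d$, the block is diagonal.
- For size $d-1$, each element contributes paths. Each end of a path is free, set to zero, or identified with one end in a neighbouring element. The graph thus consists of paths and cycles, and the block is solved exactly at linear cost.
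- The remaining blocks have $\mathcal O(m_*)$ nonzero entries each. They have $\mathcal O(N_*)$ in total, because at least two directions carry an index from $\mathcal G^+\cup\mathcal G^-$.

Applying Lemma 5.2 to the blocks of the last kind gives (15). □

**Corollary 5.4.** *Let the mesh be conforming and consist of axis-parallel boxes, with tensor product spaces of degrees $p_{T,i}$. Let $D$ be diagonal, and let $D$ and $c$ be elementwise constant. Assume one of the following.*

1. *All degrees equal $p$, and $N_{\mathcal T}\preceq p^3$.*
2. *One has $d\in\{2,3\}$, and the mesh consists of boundedly many patches. The elements of each patch are indexed by $l\in\{1,\dots,L\}^d$ and have degrees $p_{T,i}\sim l_i$.*

*Then (6) can be assembled and solved to relative accuracy $\varepsilon$ in the norm (5) in $\mathcal O(N\log\varepsilon^{-1})$ operations. The constant is independent of $\alpha$, the degrees, the element sizes, the aspect ratios and the coefficients.*

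The second case includes geometric tensor product meshes with linear degree vectors.

*Proof.* In the first case, $N_*\preceq Np^{-2}\log^2(2p)$ and $m_*\preceq p^3\log^d(2p)$. In the second, $N\sim L^{2d}$, $N_*\preceq L^{2d-2}\log^2(2L)$ and $m_*\preceq L^3\log^3(2L)$. In both cases (15) is $\mathcal O(N)$. The constants in Lemmas 3.3 and 4.1 do not depend on the element shapes or coefficient values, so these lemmas complete the proof. □

**Remark 5.5.** Assumptions 2.1 and 3.1 imply Assumption 5.1 for $\mathbb V_h$, with $b_{T,0}=(1+\eta)h_T^d$ and $b_{T,i}=\eta h_T^{d-2}$. By Theorem 5.3 with $p=1$, Assumption 4.6 therefore holds whenever $N_{\mathcal T}^{3/2}\log^2(2N_{\mathcal T})\preceq N$. In this range, Theorem 4.8 needs no mesh hierarchy.
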